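# How Many Neurons Can Cryptanalytic Model Extraction Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptanalytic model extraction treats the weights of a ReLU network as a secret key and recovers them neuron by neuron. Ito, Miura, and Todo observed that deep layers contain neurons that almost never switch, which obstructs the hard-label attack of Eurocrypt 2025. Their cross-layer extraction recovers the span of the persistent (always active) neurons. Whether a better attacker can recover the neurons themselves was left open.

We determine, up to a polylogarithmic factor in the depth, how many neurons a given number of queries can expose. Consider a network trained by gradient descent in which $k+1$ consecutive bias-free layers of width $n$ stay within relative spectral distance $k^{-3}$ of their Gaussian initialization. The other layers may change arbitrarily. An adaptive attacker with $Q$ queries learns the weight direction of at most $\tilde O(n\sqrt{\log Q}/k)$ neurons in the last layer of this block. On all other neurons it does no better than random guessing, even with exact logits, unlimited computation, and the output of cross-layer extraction. Recovering half of the layer therefore takes $\exp(\tilde\Omega(k^2))$ queries. A simple attack on untrained networks matches the bound.

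## 1 Introduction

A ReLU network alternates secret linear maps with a public nonlinearity, much as a block cipher does. Carlini, Jagielski, and Mironov [1] turned this analogy into an attack. When one neuron switches between active and inactive, the gradient of the network jumps, and the jump reveals the direction of that neuron's weight vector, called its *signature*. Later work gave polynomial-time sign recovery [2] and reached deeper networks [3]. Carlini et al. [4] extended the approach to the hard-label setting, where only the predicted class is visible.

These attacks need to see each neuron switch. Ito, Miura, and Todo [5] found experimentally that the smallest switching probability in a layer falls rapidly with depth, so the random search of [4] misses some *persistent* (almost always active) and *dead* (almost always inactive) neurons. They proposed *cross-layer extraction*, which reads the span of the persistent weights from the next layer. It is now part of an end-to-end attack [6].

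That evidence concerns one search procedure. An attacker who has peeled off the earlier layers can optimize its inputs offline, and can use the recovered span to aim at the missing neurons. To answer the question raised in [5], one needs a bound that holds for every attacker.

### 1.1 Our Contribution

**Most Neurons Cannot Be Extracted.** Suppose that a layer and the $k$ layers before it stay close to initialization. We show that any attacker with $Q$ queries exposes at most
$$O\!\left(n\sqrt{\log Q}\;\frac{\log^2k}{k}\right)$$
of its $n$ neurons (Theorem 1). For the other neurons, it cannot find even a vector weakly correlated with the signature. If all hidden layers of an $L$-layer network stay close to initialization, polynomially many queries expose only $n\,\mathrm{polylog}(n)$ of its roughly $nL$ neurons, for every $L\le\sqrt n/\log n$. The attacker sees logits, so the bounds cover hard labels as well.

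**Cross-Layer Extraction Cannot Be Completed.** While the persistent neurons stay active, one can rotate them among themselves without changing any output. Gaussian initialization and gradient descent both respect this rotation, so it acts as a uniformly random secret key. The attacker learns nothing about the key until a switch occurs, and cannot aim at a switch without the key (Theorem 2). The remaining option is to move the whole pre-activation vector far away. We show that no input does so (Theorem 3).

**A Matching Attack.** On an untrained network, $Q$ nonadaptive logit queries expose $\Omega(n\min\{1,\sqrt{\log Q}/\ell\})$ neurons of layer $\ell$ (Theorem 4). Adaptivity and cross-layer information thus gain at most a factor $O(\log^2\ell)$. At depths up to order $(n/\log n)^{1/3}$, enough queries expose every neuron. The obstacle there is the number of queries, rather than a lack of information in the function.

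### 1.2 Related Work

Daniely and Granot [7] give provable extraction of two-layer and many three-layer networks. Query hardness is known for specially constructed networks under cryptographic assumptions [8]. Our bound needs no computational assumption and concerns typical networks. Exact parameter symmetries and identifiability are studied in [9,10]. The rotation we use generally changes the function, but only on inputs that the attacker cannot find.

The ambiguity of a basis of persistent neurons is the observation behind [5]. Rotation equivariance of gradient descent has been used for sample lower bounds on learners [11,12]. We apply it to the victim's training instead.

Angle contraction in random ReLU networks is well known. See [13] for the one-layer formula and [14,15,16] for deep networks. We need a form that holds for all inputs and all nearby weights at once, in layers that do not expand. We prove it from Gordon's inequality [17], used in exponential form as by Stojnic [18], and from Mourtada's comparison principle for the Wills functional [19].

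## 2 Preliminaries

The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $n$ is larger than an absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma(z)=z^+$ for the ReLU. Put $z^-=(-z)^+$ and $N(z)=z^+/\|z^+\|$, with $N(z)=0$ if $z^+=0$. The letters $g,g',\gamma$ denote independent standard Gaussian vectors and a scalar, and $\varphi$ is the standard Gaussian density.

**Definition 1 (ReLU network).** An $L$-layer network computes $f^{(0)}(x)=x\in\mathbb R^{d_0}$ and $f^{(j)}=\sigma(W^{(j)}f^{(j-1)}+b^{(j)})$ for $j<L$. Its logits are $f=W^{(L)}f^{(L-1)}+b^{(L)}$. A *pass* is one evaluation of $f$, with or without backpropagation. We use $\sigma'(0)=0$.

**Definition 2 (Trained block).** Fix a target layer $\ell<L$ and $2\le k\le\ell-2$. Layers $\ell-k,\dots,\ell$ form a *trained block* if the following hold.

- Their weight matrices are $n\times n$, and they have no biases.
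- These matrices and $W^{(\ell+1)}$ are initialized with i.i.d. centered Gaussian entries, independently of each other and of all other randomness.
- Training updates $W^{(\ell)}$ and $W^{(\ell+1)}$ by adding linear combinations of their own earlier gradients. Every other parameter may follow any rule based on its own earlier values and gradients.
- Training inputs, losses on the logits, and the scalar coefficients of the updates may depend on the data, random coins, and earlier inputs and logits.

The block has *drift at most $\varepsilon$* if, throughout training, each of its matrices stays within spectral distance $\varepsilon s\sqrt n$ of its initial value. Here $s^2$ is the initial variance of an entry.

This covers Kaiming initialization and stochastic gradient descent with momentum. Only the directions of activations inside the block matter below, so we normalize $s=1$.

**Adversarial Capabilities and Objectives.** The attacker makes at most $Q$ adaptive queries anywhere in $\mathbb R^{d_0}$ and receives exact logits. Its computation is unlimited. It knows every trained parameter except $W^{(\ell)}$ and $W^{(\ell+1)}$, and it outputs a list of at most $M$ unit vectors.

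A neuron of layer $\ell$ with trained weight $w$ is *$\alpha$-exposed* if $|\langle w,y\rangle|\ge\alpha\|w\|$ for some listed $y$. Signature recovery means $\alpha=1$. A random list already attains $\alpha$ of order $\sqrt{\log M/n}$.

**Gaussian Tools.** For a bounded set $X$, its Gaussian width and Wills functional are
$$\omega(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle,\qquad \mathcal W(X)=\mathbb E\sup_{x\in X}e^{\langle g,x\rangle-\|x\|^2/2}=\int\sup_{x\in X}\varphi(y-x)\,dy .$$
Both are translation invariant. We use Bernstein's inequality, Gaussian concentration, and the following standard facts [20].

- An $n\times n$ standard Gaussian matrix has norm at most $3\sqrt n$, except with probability $e^{-cn}$.
- A set with $m$ points at mutual distance at least $\delta$ has $\omega\ge c\delta\sqrt{\log m}$ (Sudakov).
- If $\theta$ is a uniform unit vector in dimension $d$ and $\|v\|\le1$, then $\Pr(|\langle\theta,v\rangle|\ge s)\le2e^{-ds^2/2}$.
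- A set $X$ of unit vectors satisfies $\mathcal W(\lambda X)\le e^{\lambda\omega(X)}$, by Gaussian concentration.

Gordon's theorem [17] concerns centered Gaussian arrays $A_{ij},B_{ij}$ whose covariances agree within each row, while those of $A$ are at least those of $B$ between rows. It says that $\min_i\max_j(A_{ij}-t_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}-t_{ij})$ for all constants $t_{ij}$.

Let $W$ be standard Gaussian with $n$ rows, and let $X$ be a set of unit vectors. For unit $\xi$, the covariances of $\langle\xi,Wx\rangle+\gamma$ and $\langle\xi,g\rangle+\langle g',x\rangle$ differ by $(1-\langle\xi,\xi'\rangle)(1-\langle x,x'\rangle)$. Take $i=(x,z)$ and $j=\xi$, and pass to the limit from finite index sets. For any $\mathcal A\subset\mathbb R^n$, $\Psi:\mathcal A\to\mathbb R$ and $\lambda>0$, this shows that
$$\sup_{x\in X,\,z\in\mathcal A}\big[\Psi(z)-\lambda\|Wx-z\|\big]+\lambda\gamma$$
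is stochastically dominated by $\sup_z[\Psi(z)-\lambda\|g-z\|]+\lambda\sup_x\langle g',x\rangle$. Taking exponential moments gives
$$\mathbb E\sup_{x,z}e^{\Psi(z)-\lambda\|Wx-z\|}\le\mathcal W(\lambda X)\;\mathbb E\sup_ze^{\Psi(z)-\lambda\|g-z\|}.\tag{1}$$
Taking $\Psi=0$ and using concentration gives
$$\Pr\big(\operatorname{dist}(WX,\mathcal A)<r-\omega(X)-2s\big)\le\Pr\big(\operatorname{dist}(g,\mathcal A)<r\big)+2e^{-s^2/2}.\tag{2}$$

We also need the behavior of two fixed inputs.

**Lemma 1.** *There are constants $c_0,\beta_0\in(0,1]$ with the following properties. Let $x,x'$ be unit vectors at distance $\rho>0$.*

*(a) For $0\le\beta\le\beta_0$, the distance $\rho'=\|N(Wx)-N(Wx')\|$ satisfies $\mathbb Ee^{2\beta n\rho'}\le17\,e^{2\beta n(\rho-c_0\rho^2/2)}$.*

*(b) Pass $x,x'$ through $L\le\sqrt n/\log n$ independent bias-free Gaussian layers of width $n$. Except with probability $e^{-cn/L}$, neither output vanishes, and the distance $\rho_j$ between the normalized outputs of layer $j$ satisfies $c(1/\rho+j)\le1/\rho_j\le C(1/\rho+j)$ for all $j\le L$.*

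*Proof.* Let $a=\sqrt{2/n}\,\sigma(Wx)$, $b=\sqrt{2/n}\,\sigma(Wx')$, and $\rho=2\sin(\theta/2)$. By [13],
$$\kappa^2:=\mathbb E\|a-b\|^2=\rho^2-\tfrac2\pi(\sin\theta-\theta\cos\theta).$$
Hence $c\rho\le\kappa\le\rho-c_0\rho^2$ and $c_0\le1/\kappa-1/\rho\le C$. Each of
$$\|a\|^2-1,\qquad\|b\|^2-1,\qquad\|a-b\|^2/\kappa^2-1,\qquad(\|a\|^2-\|b\|^2)/\kappa$$
is an average of $n$ independent centered variables of bounded subexponential norm. Moreover,
$$\rho'^2=\frac{\|a-b\|^2-(\|a\|-\|b\|)^2}{\|a\|\|b\|}.$$
Put $\xi=|\log(\rho'/\kappa)|$, with $\xi=\infty$ if $a$ or $b$ vanishes. Bernstein's inequality gives $\Pr(\xi>s)\le8e^{-c_1ns^2}$ for $s\le1$. Therefore $\mathbb E[e^{c_1n\xi^2/2};\xi\le1]\le9$.

For (a), on $\xi\le1$ we have $\rho'\le\kappa+2\rho\xi$ and $4\beta\rho\xi\le c_1\xi^2/2+8\beta^2\rho^2/c_1$. The event $\xi>1$ contributes at most $8e^{4\beta n-c_1n}$. It suffices to take $\beta_0=\min\{1,c_0c_1/8\}$.

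For (b), let $\xi_j$ be the value of $\xi$ at layer $j$. By successive conditioning, $\sum_j\xi_j^2\le1/L$ except with probability $8Le^{-c_1n}+9^Le^{-c_1n/(2L)}$. In that case $\sum_j\xi_j\le1$. Now iterate $e^{-\xi_j}(1/\rho_{j-1}+c_0)\le1/\rho_j\le e^{\xi_j}(1/\rho_{j-1}+C)$. ∎

## 3 Signature Recovery Is Exponentially Hard for Every Attacker

**Theorem 1 (Number of exposed neurons).** *Let $2\le k\le\sqrt n/\log n$ and $M\ge Q\ge n$. Suppose that layers $\ell-k,\dots,\ell$ form a trained block and that training uses at most $Q$ passes. For every attacker, the following holds except with probability $n^{-2}$. If the drift is at most $k^{-3}$, then at most*
$$C\,n\sqrt{\log Q}\;\frac{\log^2k}{k}$$
*neurons of layer $\ell$ are $C\sqrt{\log M/n}$-exposed.*

We comment on the drift hypothesis before the proof. It holds trivially at initialization. Its tolerance does not shrink with the width, so it also holds in the overparameterized regime of [21], where the drift tends to zero as $n$ grows. It places no restriction on layers outside the block. In particular, the first layers may learn arbitrary features.

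### 3.1 Persistent Neurons Carry a Secret Rotation

Let $W,V$ be the initial values of $W^{(\ell)},W^{(\ell+1)}$, and let $\tilde W,\tilde V$ be their trained values. Let $u$ be a unit vector determined by the initial values of the earlier layers. Fix $r\ge n^{-1/2}$ such that $t:=20r\sqrt{\log Q}\le1$. Put $p=Wu$ and
$$\mathcal P=\{i:p_i\ge t\},\qquad\mathcal D=\{i:p_i\le-t\},\qquad\mathcal U=\{i:|p_i|<t\}.$$
The *reduced network* replaces the ReLU of layer $\ell$ by the identity on $\mathcal P$ and by zero on $\mathcal D$. This is the form of model that cross-layer extraction produces.

We give the attacker additional information for free:

- the three sets, and the incoming and outgoing trained weights of $\mathcal U$;
- the span of the trained rows in $\mathcal P$;
- the cross-layer weights $\tilde V_{\cdot,\mathcal P}\tilde W_{\mathcal P,\cdot}$.

Call a pass *calm* if the input to layer $\ell$ is zero, or if the pre-activation of layer $\ell$ is a positive multiple of $p+e$ with $\|e\|\le r\sqrt n$.

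**Theorem 2 (Only the reduced network is visible).** *Except with probability $Cn^{-3}$, we have $|\mathcal U|\le2tn$ and the following implication. If all passes of training and attack are calm, then both proceed exactly as on the reduced network, and*
$$|(\tilde Wy)_i|\le C\|\tilde W\|\sqrt{\log M/n}$$
*for every $i\in\mathcal P\cup\mathcal D$ and every listed vector $y$.*

*Proof.* Condition on $p$, the other initial parameters apart from $W,V$, the data, and all coins. Except with probability $n^{-3}$, we have $|\mathcal U|\le2tn$ and $\max_i|p_i|\le3\sqrt{\log n}$, at least $0.15n$ coordinates of $p$ exceed $1$, and at least $0.15n$ lie below $-1$. Assume this.

*(1) The symmetry.* Let $\mathcal G$ be the group of orthogonal matrices that fix $p$, act separately on the coordinates in $\mathcal P$ and in $\mathcal D$, and are the identity on $\mathcal U$. For $O\in\mathcal G$, the map
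$$(W,V)\mapsto(OW,VO^\top)$$
preserves the conditional Gaussian law.

The activation of the reduced layer commutes with $O$, and so does its diagonal derivative matrix. In the reduced network, this map therefore leaves the logits and the gradients of all other parameters unchanged. It multiplies the gradient of $W^{(\ell)}$ by $O$ on the left and that of $W^{(\ell+1)}$ by $O^\top$ on the right. The updates are linear in these gradients, so by induction the two matrices are transformed in the same way at every step. The additional information is also unchanged.

Consequently we may sample the reduced experiment as follows. Run training and attack on an independent copy $(W',V')$, and then apply a Haar-random $O\in\mathcal G$. The queries and the final list do not depend on $O$. Each pre-activation of layer $\ell$ has the form $Oz$, with $z$ independent of $O$.

*(2) One rotated coordinate.* Fix $e\in\mathbb R^n$ and $i\in\mathcal P$. The component of $e_{\mathcal P}$ along $p_{\mathcal P}$ is fixed by $O$, and $\|p_{\mathcal P}\|\ge\sqrt n/3$. The remaining component becomes uniform on a sphere in a space of dimension at least $n/10$. Thus, for $e\ne0$,
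$$\Pr_O\Big(|(Oe)_i|\ge\frac{\|e\|}{\sqrt n}\,(3|p_i|+s)\Big)\le2e^{-s^2/20}.\tag{3}$$
The same holds for $i\in\mathcal D$.

*(3) Calm passes cause no switch.* Since $Op=p$, calmness does not depend on $O$. Consider a calm pass with nonzero input to layer $\ell$, and apply (3) with $s=10\sqrt{\log Q}$. Except with probability $2Q^{-5}$,
$$|(Oe)_i|<3r|p_i|+t/2<|p_i|,$$
so the pre-activation of neuron $i$ has the strict sign of $p_i$. A union bound over $2Q$ passes and $n$ neurons costs at most $4n^{-3}$.

The real and reduced experiments agree on every pass with these signs. They also agree when the input to layer $\ell$ is zero, because no gradient then flows through the preceding layer. At the first pass of any other kind, both experiments have the same pre-activation at layer $\ell$. Outside the exceptional event, that pass is therefore not calm in the real experiment.

*(4) The list.* In the reduced experiment, $\tilde Wy=O\tilde W'y$, where $\tilde W'y$ does not depend on $O$ and has norm at most $\|\tilde W\|$. Apply (3) with $s=10\sqrt{\log M}$, and take a union bound over the $Mn$ choices of $y$ and $i$. ∎

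### 3.2 Every Query Is Calm

Let $W_1,\dots,W_k$ be independent $n\times n$ standard Gaussian matrices. Let $X_0$ be the set of all nonnegative unit vectors, and define
$$X_j=\big\{N(W_jx+e):x\in X_{j-1},\ \|e\|\le\varepsilon\sqrt n\big\}\setminus\{0\}.\tag{4}$$
The set $X_j$ contains every direction reachable from any input under any drift at most $\varepsilon$. It depends only on the initial weights. Fix $u_0\in X_0$ and put $u_j=N(W_ju_{j-1})$.

**Theorem 3 (Reachable region under drift).** *Let $2\le k\le\sqrt n/\log n$ and $\varepsilon\le k^{-3}$. Except with probability $n^{-3}$, we have $u_k\ne0$ and*
$$\sup_{x\in X_k}\|x-u_k\|\le C\log^2k/k .$$

We prove this in Section 4.

*Proof of Theorem 1.* Apply Theorem 3 to the initial matrices of layers $\ell-k,\dots,\ell-1$, and call its bound $R$. Take $u=u_k$, or any fixed unit vector if $u_k=0$. Put $r=3R+k^{-3}$. If $20r\sqrt{\log Q}>1$, the theorem is trivial for large $C$.

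Otherwise, assume that $\|W\|\le3\sqrt n$ and that every row of $W$ has norm at least $\frac34\sqrt n$. This fails with probability $e^{-cn}$. Under the drift hypothesis, every nonzero input to layer $\ell$ has a direction $x\in X_k$. The current weight matrix maps $x$ to within
$$\|W\|\,\|x-u\|+k^{-3}\sqrt n\le r\sqrt n$$
of $p$. Hence all passes are calm. Also $\|\tilde W\|\le4\sqrt n$, and each row of $\tilde W$ has norm at least $\sqrt n/2$. By Theorem 2, only the neurons of $\mathcal U$ can be exposed, and $|\mathcal U|\le40rn\sqrt{\log Q}$. ∎

**Discussion on Theorem 1.** Recovering half of the signatures in the target layer requires $Q\ge\exp(ck^2/\log^4k)$, even when the span of the persistent neurons is known exactly.

Now suppose that $L\le\sqrt n/\log n$, that all hidden layers are bias-free of width $n$, and that all layers are Gaussian-initialized and trained by gradient descent. If layers $2,\dots,L-1$ have drift at most $L^{-3}$, we may take $k=\ell-2$ for each $\ell\ge4$. Summing over $\ell$ bounds the number of exposed neurons in the entire network by $O(n\log^3L\sqrt{\log Q})$, except with probability $1/n$.

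## 4 Bounding the Reachable Region

The orthant is too large for a union bound based on Lemma 1. We first show that a constant number of layers make its Gaussian width a small multiple of $\sqrt n$. We then track a weighted Wills functional, which serves as a soft count of the distinguishable directions. Throughout, $X'$ denotes the image of $X$ under one step of (4) with matrix $W$.

### 4.1 The First Layers

**Lemma 2.** *Fix $s\in(0,1]$. If a set $X$ of unit vectors satisfies $\omega(X)/\sqrt n+\varepsilon\le s+s^2/100$, then $\Pr(\omega(X')>s\sqrt n)\le e^{-c(s)n}$ for $n\ge n_0(s)$.*

*Proof.* Choose $s_1<s$ with $s_1+s_1^2/80>s+s^2/100$. Let $\mathcal A=\{z:\langle g',N(z)\rangle\ge s_1\sqrt n\}$. We bound $\operatorname{dist}(g,\mathcal A)$ from below.

Take $z\in\mathcal A$, and let $I$ be the support of $y=N(z)$. Put $a=\langle y,g\rangle^+$ and $b=\langle y,g'\rangle$. Outside $I$ we have $z_i\le0$, and on $I$ the vector $z$ is a positive multiple of $y$. Hence
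$$\|z-g\|^2\ge\|g^+\|^2+\|g_I^-\|^2-a^2 .$$
Let $\psi\in[0,\pi/2]$ be the polar angle of $(a,b)$, and put $h=g\cos\psi+g'\sin\psi$. Then $\sqrt{a^2+b^2}=\langle y,h\rangle\le\|h_I^+\|$. Substituting for $a^2$ and minimizing over $I$ gives
$$\|z-g\|^2\ge b^2+\|g^+\|^2-\|h^+\|^2+\|\min(h^+,g^-)\|^2 .$$
For fixed $\psi$, the last three squared norms have means $n/2$, $n/2$ and $n(\psi-\sin\psi)/(2\pi)$. The last value follows by integrating in polar coordinates over a wedge of angle $\psi$. The norms are $(\|g\|+\|g'\|)$-Lipschitz in $\psi$. By Bernstein's inequality on a finite grid, the squared norms are within any prescribed multiple of $n$ of their means, uniformly in $\psi$, except with exponentially small probability.

On this event $\sin\psi\ge b/\|h^+\|\ge s_1$, so $\psi-\sin\psi\ge s_1^3/6$. Since $s_1^2+s_1^3/(12\pi)>(s_1+s_1^2/80)^2$, we obtain $\operatorname{dist}(g,\mathcal A)\ge(s_1+s_1^2/80)\sqrt n$.

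Apply (2) conditionally on $g'$. Except with exponentially small probability, $\operatorname{dist}(WX,\mathcal A)>\varepsilon\sqrt n$, and thus $\sup_{x\in X'}\langle g',x\rangle\le s_1\sqrt n$. Given any $W$ with $\omega(X')>s\sqrt n$, this last inequality has probability at most $1/2$ by concentration. The claim follows. ∎

### 4.2 The Effect of One Layer

The next lemma is the comparison principle of [19, Theorem 4.1], with weights added.

**Lemma 3.** *If $\|y_i'-y_j'\|\le\|y_i-y_j\|$ for all indices $i,j$, then for all real $a_i$,*
$$\int\sup_ie^{a_i}\varphi(y-y_i')\,dy\le\int\sup_ie^{a_i}\varphi(y-y_i)\,dy .$$

*Proof.* By separability and monotone convergence, we may assume finitely many indices. Put $v_i(t)=(\sqrt t\,y_i,\sqrt{1-t}\,y_i')$ and $Z_i=a_i+\langle g,v_i\rangle-\|v_i\|^2/2$. For $b>1$, the function $F(Z)=(\sum_ie^{bZ_i})^{1/b}$ satisfies $\sum_j\partial_{ij}F=\partial_iF$, and $\partial_{ij}F\le0$ for $i\ne j$. Gaussian integration by parts gives
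$$\frac d{dt}\mathbb EF=-\frac14\sum_{i\ne j}\big(\|y_i-y_j\|^2-\|y_i'-y_j'\|^2\big)\,\mathbb E\,\partial_{ij}F\ge0 .$$
Let $b\to\infty$. ∎

**Lemma 4.** *Let $1/n\le\eta\le1/14$ and $\nu=e^{-3\eta}$. If $s\in\mathbb R^n$ has independent symmetric coordinates, then*
$$\Xi(s)=\int\sup_{a\in\mathbb R^n}\varphi(y-a^+)\,e^{-\nu\sqrt{n/2}\,\|a-s\|}\,dy$$
*satisfies $(\mathbb E\,\Xi(s)^2)^{1/2}\le6n\,e^{25n\eta^2}$.*

*Proof. (1) One coordinate.* For $m>0$ and real $s$, put $\chi(a)=e^{-(a-s)^2/(2m)}$ and $\zeta_m(s)=\int\sup_a\varphi(y-a^+)\chi(a)\,dy$. Choosing $a=s$ shows $\zeta_m\ge1$.

Let $s\ge0$. Write $F_+(y)$, $F_-(y)$ and $F(y)$ for the suprema of $\varphi(y-a)\chi(a)$ over $a\ge0$, $a\le0$ and $a\in\mathbb R$. Then $\int F=\sqrt{1+m}$ and $\zeta_m(s)=\int F_+$. By reflection, $\zeta_m(-s)=\int\max(\varphi,F_-)$.

Unimodality in $a$ gives $F_++F_-=F+\chi(0)\varphi$. Both $\varphi$ and $F_-$ are at least $\chi(0)\varphi$, so $F_++\max(\varphi,F_-)\le F+\varphi$. Thus
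$$\zeta_m(s)+\zeta_m(-s)\le1+\sqrt{1+m}.$$
Both terms are at least $1$, so their squares sum to at most $2+m$. For symmetric $s_i$, we get $\mathbb E\,\zeta_m(s_i)^2\le1+m/2$.

*(2) All coordinates.* For $d\ge0$, let $m$ be the least positive multiple of $1/n$ that is at least $d/(\nu\sqrt{n/2})$. Then
$$\frac{d^2}{2m}+\frac{\nu^2nm}4\le\nu\sqrt{n/2}\,d+\frac14 .$$
Summing over all positive multiples of $1/n$ gives $\Xi(s)\le e^{1/4}\sum_me^{-\nu^2nm/4}\prod_i\zeta_m(s_i)$. We have $\nu^2\ge1-6\eta$, and $\log(1+x)-(1-7\eta)x\le49\eta^2$ for $x\ge0$. Minkowski's inequality now yields
$$(\mathbb E\,\Xi^2)^{1/2}\le e^{1/4}\sum_me^{-\nu^2nm/4}(1+m/2)^{n/2}\le e^{1/4+25n\eta^2}\sum_{i\ge1}e^{-\eta i/4}\le6n\,e^{25n\eta^2}.\qquad∎$$

Define the potential
$$\Phi_{\tau,\beta}(X,u)=\int\sup_{x\in X}\varphi(y-\tau\sqrt n\,x)\,e^{\beta n\|x-u\|}\,dy .$$
The parameter $\tau$ sets the resolution, and $\beta$ penalizes directions far from $u$. The next lemma shows that one layer refines the resolution by a factor $e^\eta$ at a cost that is only quadratic in $\eta$.

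**Lemma 5.** *Let $u\in X\subset X_0$ and $u'=N(Wu)$. Suppose that $1/n\le\eta\le1/14$, $0<\tau\le n$, $0<\tau'\le\tau e^\eta$, and $0\le\beta\le\beta'\le\min(\beta_0,\eta\tau/8)$. Put $Z=\{Wx+e:x\in X,\ \|e\|\le\varepsilon\sqrt n\}$. Let $G$ be the event that $\|W\|\le3\sqrt n$ and $\|z^+\|\ge e^{-\eta}\sqrt{n/2}$ for all $z\in Z$. Then, with $0/0=0$,*
$$\mathbb E\big[1_G\,\Phi_{\tau',\beta'}(X',u')\big]\le n^4\exp\!\Big(n\Big[\tau\varepsilon+25\eta^2+\frac{(\beta'-\beta)^2}{2c_0\beta'}\Big]\Big)\,\Phi_{\tau,\beta}(X,u).$$

*Proof.* Put $\lambda=\tau\sqrt n$, $\mu=\sqrt2\,\tau e^{2\eta}$ and $p=Wu$.

*(1) Removing the normalization.* Projection onto a ball is 1-Lipschitz. On $G$, this gives $\tau'\sqrt n\,\|N(z)-N(\hat z)\|\le\mu\|z^+-\hat z^+\|$ for $z,\hat z\in Z$. By Lemma 3,
$$\Phi_{\tau',\beta'}(X',u')\le\int\sup_{z\in Z}e^{\Psi_y(z)}dy,\qquad e^{\Psi_y(z)}:=\varphi(y-\mu z^+)\,e^{\beta'n\|N(z)-N(p)\|}.$$
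On $G$ we also have $Z\subset\mathcal A:=\{z:\|z^+\|\ge\sqrt n/2\}$.

*(2) Fixing the angle to $u$.* Write $x=u\cos\theta+v\sin\theta$, with $v\perp u$ a unit vector and $\theta\in[0,\pi/2]$. Round $\theta$ down to a multiple $\theta_i$ of $n^{-2}$, obtaining $\bar x$. This gives at most $2n^2$ sets $Y_i$, each at a constant distance $\rho_i$ from $u$.

Within one class, rounding does not increase mutual distances, since $\|x-x'\|^2\ge\sin\theta\sin\theta'\|v-v'\|^2$. It does not increase the distance to $u$ either. By Lemma 3,
$$\mathcal W(\lambda Y_i)\,e^{\beta n\rho_i}\le\Phi_{\tau,\beta}(X,u).\tag{5}$$
On $G$, every $z\in Z$ has some $\bar x$ with $\lambda\|W\bar x-z\|\le n\tau\varepsilon+3$. Hence
$$1_G\,\Phi_{\tau',\beta'}(X',u')\le e^{n\tau\varepsilon+3}\sum_i\int\sup_{\bar x\in Y_i,\,z\in\mathcal A}e^{\Psi_y(z)-\lambda\|W\bar x-z\|}\,dy .$$

*(3) Replacing the set by one point.* Given $p$, the restriction of $W$ to $u^\perp$ is standard Gaussian. Apply (1) to it, after shifting and rescaling $z$. With $q=p\cos\theta_i+g\sin\theta_i$, the $i$th integral has expectation at most
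$$\mathcal W(\lambda Y_i)\;\mathbb E\int\sup_{z\in\mathcal A}e^{\Psi_y(z)-\lambda\|q-z\|}\,dy .$$
For $\theta_i=0$ this is an equality. For $z\in\mathcal A$ we have $\|N(z)-N(q)\|\le4\|z-q\|/\sqrt n$. Furthermore,
$$\lambda-4\beta'\sqrt n\ge\lambda e^{-\eta}=\mu\,e^{-3\eta}\sqrt{n/2}.$$
The last integral is therefore at most $e^{\beta'n\|N(q)-N(p)\|}\,\Xi(\mu q)$. By Cauchy–Schwarz and Lemmas 1(a) and 4, its expectation is at most
$$6\sqrt{17}\,n\exp\big(25n\eta^2+\beta'n(\rho_i-c_0\rho_i^2/2)\big).$$
Combine this with (5), maximize $(\beta'-\beta)\rho-c_0\beta'\rho^2/2$ over $\rho$, and sum over $i$. ∎

### 4.3 Proof of Theorem 3

Let $A=300$, and let $j_0$ be a large absolute constant chosen below. We prove by induction on $j\le k$ that
$$\omega(X_j)\le A\sqrt n/j .\tag{6}$$
The inductive step will also give the required radius.

*(1) Layers up to $j_0$.* For $j\le A$, (6) is trivial. For $j>A$,
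$$\frac A{j-1}+\frac1{j^3}\le\frac Aj+\frac{A^2}{100j^2}.$$
Lemma 2 thus gives (6) for all $j\le\min(j_0,k)$, except with exponentially small probability.

*(2) Norms.* Apply (2) with $\mathcal A$ the negative orthant. Except with probability $n^{-5}$ per layer, we have $\|W_i\|\le3\sqrt n$, $u_i\ne0$, and
$$\inf_{x\in X_{i-1}}\|\sigma(W_ix)\|\ge\sqrt{n/2}-\omega(X_{i-1})-C\sqrt{\log n}.\tag{7}$$

*(3) The potential.* For $j>j_0$, put $T=\lfloor j/3\rfloor$ and $\eta=(\log T)/T$. Let $E_j$ be the event that $\omega(X_{j-2T})\le A\sqrt n/T$ and that $G$ holds at each of the layers $j-2T+1,\dots,j$. The first condition gives $\Phi_{1,0}(X_{j-2T},u_{j-2T})\le e^{An/T}$.

Apply Lemma 5 to these $2T$ layers by successive conditioning. During the first $T$, keep $\beta=0$ and raise $\tau$ from $1$ to $T$ by factors $e^\eta$. During the last $T$, keep $\tau=T$ and raise $\beta$ to $\beta_0$ in steps $\beta_0/T$. The hypotheses hold for large $j_0$, since $\eta T=\log T$. The bracketed terms sum to at most
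$$2T(T\varepsilon+25\eta^2)+\sum_{i=1}^T\frac{\beta_0}{2c_0Ti}\le\frac{C\log^2T}T .$$
Also $n^{8T}\le e^{8n/T}$. By Markov's inequality, outside an event of probability $n^{-5}$, the event $E_j$ implies
$$\Phi_{T,\beta_0}(X_j,u_j)\le e^H,\qquad H=Cn\log^2T/T.\tag{8}$$

*(4) Induction.* Exclude all the exceptional events above, whose total probability is at most $n^{-3}$. Suppose that (6) holds below $j$, where $j>j_0$. By (7), at each of the last $2T$ layers every $z\in Z$ satisfies
$$\|z^+\|\ge(1-C/T)\sqrt{n/2}\ge e^{-\eta}\sqrt{n/2}.$$
So $E_j$ holds, and (8) follows. Since $\Phi_{T,\beta_0}(X_j,u_j)\ge e^{\beta_0n\|x-u_j\|}$ for each $x\in X_j$,
$$\sup_{x\in X_j}\|x-u_j\|\le R:=\frac H{\beta_0n}\le\frac{C\log^2j}j .$$
Put $\lambda_1=\sqrt H/R\le T\sqrt n$. Lemma 3 and Jensen's inequality give
$$H\ge\log\mathcal W\big(\lambda_1(X_j-u_j)\big)\ge\lambda_1\omega(X_j)-\lambda_1^2R^2/2 .$$
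Hence $\omega(X_j)\le\frac32R\sqrt H\le C\sqrt n\log^3j/j^{3/2}$. The constant does not depend on $j_0$, so this implies (6) once $j_0$ is large.

This proves the theorem for $k>j_0$. For $k\le j_0$, it holds after enlarging $C$. ∎

## 5 A Matching Attack

In this section, $f$ is an untrained bias-free Gaussian network with $d_0\ge n$, hidden width $n$, and $L\le\sqrt n/\log n$. The attack is the gradient-difference method of [1], run on a fixed grid. It uses only the first $n$ input coordinates. Let $F_x$ be the Jacobian of $f^{(\ell-1)}$ at $x$ in these coordinates, which the attacker knows.

**Step 1: Choose a path.** Take $m=\lfloor Q^{1/10}\rfloor$ unit vectors at mutual distance at least $1$. These exist for $m\le e^{cn}$. Join them in sequence by great-circle arcs, and subdivide the arcs with spacing at most $\delta=Q^{-1/2}$. This gives $K\le5Q^{3/5}$ grid points.

**Step 2: Measure gradients.** At each grid point, obtain the gradient of the first logit by finite differences, using $n+1$ queries.

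**Step 3: Pull back the jumps.** For adjacent grid points $x,x'$ with gradient difference $\Delta$, list the normalization of $(F_x^\top)^\dagger\Delta$ if it is nonzero. Here $\dagger$ denotes the pseudoinverse.

**Theorem 4.** *Let $2\le\ell<L$ and $n^C\le Q\le e^{cn/L}$. The attack makes at most $Q$ queries and lists at most $Q$ vectors. Except with probability $n^{-2}$, at least*
$$c\,n\min\{1,\sqrt{\log Q}/\ell\}$$
*neurons of layer $\ell$ are $\frac12$-exposed. If also $Q\ge n^{C\ell^2}$, all $n$ neurons are.*

*Proof. (1) Many neurons switch.* By Lemma 1(b) and a union bound, the $m$ chosen inputs have normalized outputs $y_1,\dots,y_m$ at layer $\ell-1$ with mutual distances in $[c/\ell,C/\ell]$.

Let $w$ be a row of $W^{(\ell)}$. By Sudakov's inequality, $\max_j\langle w,y_j-y_1\rangle$ and $\max_j\langle-w,y_j-y_1\rangle$ have mean at least $2b$, where $b=c\sqrt{\log Q}/\ell$. They are $C/\ell$-Lipschitz in $w$. Both therefore exceed $b$ for all $n$ rows, except with probability $2nQ^{-c}$.

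Every neuron with $|\langle w,y_1\rangle|\le b$ then takes both states on the path. By Chernoff's inequality, there are at least $cn\min(1,b)$ such neurons, except with probability $n^{-3}$. If $b\ge3\sqrt{\log n}$, all $n$ qualify with the same failure bound.

*(2) Switches are isolated.* By Lemma 1(b), adjacent grid points have nonzero outputs at angle at most $C\delta$ in every layer, except with probability $Ke^{-cn/L}$. Given inputs at angle $\theta$, a neuron has different states on them with probability $\theta/\pi$. By successive conditioning, two given neurons both switch on a given interval, while their input angles are at most $C\delta$, with probability at most $(C\delta)^2$. Hence at most one neuron differs across each interval, outside a further event of probability $K(CnL\delta)^2\le n^{-3}$.

When no layer vanishes, all pre-activations at the grid points are almost surely nonzero. A sufficiently small fixed difference step therefore makes Step 2 exact, except with probability $n^{-3}$.

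*(3) One switch exposes the neuron.* If only the neuron with row $w$ switches, then $\Delta=\alpha F_x^\top w$, where $\pm\alpha$ is the derivative of the logit with respect to its activation. Except with probability $KLe^{-cn}$, every hidden layer has at least $0.4n$ active neurons at every grid point.

For each such activation pattern, $\alpha$ and some minor of $F_x$ of order $\lceil0.4n\rceil$ are nonzero polynomials in the weights. So almost surely $\alpha\ne0$ and $\operatorname{rank}F_x\ge0.4n$. Step 3 lists, up to sign, the direction of the projection of $w$ onto $\operatorname{Im}F_x$.

This subspace is independent of $w$. The projection thus has norm at least $\|w\|/2$ for all rows and grid points, except with probability $Kne^{-cn}$. For suitable constants in the range of $Q$, the failure probabilities sum to at most $n^{-2}$. ∎

Together, the two bounds also rule out an exact copy in any other representation, such as a network with some ReLUs removed.

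**Corollary 1.** *Let $5\le L\le cn^{1/3}$. If an algorithm with a budget of $Q\ge n$ queries outputs a function equal to $f$ with probability at least $1/2$, then $Q\ge\exp(cL^2/\log^4L)$.*

*Proof.* Put $Q'=\max(n^C,e^{L^2})$. We may assume $Q\le Q'$. Run the attack offline on the output function, with budget $Q'$ and $\ell=L-1$. This costs no further queries, and it $\frac12$-exposes $cn$ neurons with probability at least $1/2-n^{-2}$. Theorem 1, with $k=L-3$ and $M=Q'$, then forces $\sqrt{\log Q}\,\log^2k/k\ge c$. ∎

## 6 Conclusion

The persistent and dead neurons observed in [5] are an obstacle for every extraction algorithm. In the range of Theorem 4, the best attacker exposes $\tilde\Theta(n\min\{1,\sqrt{\log Q}/\ell\})$ neurons of layer $\ell$, and the upper bound on this number survives training with small drift. For the remaining persistent neurons, knowing their span does not help to identify any one of them.

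The results are asymptotic, and their constants give no numerical guarantee at small width. Theorem 1 does not cover biases inside the block, or coordinate-wise optimizers such as Adam on layers $\ell$ and $\ell+1$. The matching attack uses logits and exact arithmetic. Finally, the bounds concern parameters and exact copies. They are consistent with the high label agreement on typical inputs that cross-layer extraction achieves [6].
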